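# Pivot: Self-Training with Dynamic Thresholding for Log-Concave Classes with a Low-Density Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training fits a model to its own predictions, so its mistakes can reinforce themselves. The convergence theorem for the dynamic thresholding method Dash does not cover this feedback: it draws pseudo labels from a fixed distribution and assumes a Polyak–Łojasiewicz inequality. We prove convergence with self-generated pseudo labels for linear classification of two arbitrary log-concave classes in $\mathbb R^d$.

Suppose that a hyperplane separates the classes and that the mass within normalized distance $t$ of it is $O(t^\theta)$, for a fixed $\theta>1$. Our algorithm, Pivot, then reaches error $\epsilon$ in polynomial time from $O(d)$ labels, **independently of $\epsilon$**, and $\tilde O(d\cdot\mathrm{poly}(1/\epsilon))$ unlabeled examples. It needs no margin, symmetry, common covariance or parametric form. A more general bound allows slightly overlapping classes. Order $1/\epsilon$ labels are necessary if $\theta=1$, or if there is no unlabeled data.

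The proof uses Busemann's inequality from convex geometry. It shows that the non-convex self-training loss satisfies an approximate gradient domination inequality once one scalar is fixed correctly: the point where the boundary crosses the line through the class means.

## 1 Introduction

Semi-supervised learning (SSL) aims to replace expensive labels by cheap unlabeled examples. Its most common tool is self-training, in which the current model labels the unlabeled data and is retrained on the predictions that pass a threshold (Lee, 2013; Sohn et al., 2020). The usual explanation for its success is *low-density separation*: few examples lie near the true boundary, and self-training moves the boundary toward sparse regions.

This explanation leaves the optimization problem open. The density at the boundary is a non-convex function of the classifier, and wrong pseudo labels push the classifier toward repeating them. The closest polynomial-time guarantee assumes that the classes are translates of one rotationally symmetric distribution (Frei et al., 2022). There, symmetry keeps the wrong labels from biasing the result.

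Xu et al. (2021) proposed Dash, which keeps the examples whose loss is below a geometrically decreasing threshold. Their theorem has the form one would hope for: after a warm-up whose cost does not depend on the target error, unlabeled data drives the error to zero. However, the pseudo labels in that theorem do not depend on the model being trained, and a favorable loss landscape is assumed. This leads to the following question.

> **Without symmetry or a margin, can thresholded self-training on its own predictions turn a fixed number of labels into arbitrarily small error in polynomial time?**

We answer it for linear classifiers and two log-concave classes. Such classes include Gaussians, uniform distributions on convex bodies, and their restrictions to convex sets. The two classes may have unrelated shapes.

- **Convergence.** If the classes are separated by a hyperplane at which the projected density vanishes, then Pivot drives the error to zero from a fixed labeled sample. If the density vanishes at a fixed polynomial rate, then $O(d)$ labels and polynomial time suffice (Theorem 1 and Corollary 1).
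- **Geometry.** We derive the gradient domination inequality behind this result from log-concavity (Lemma 5). It holds among classifiers that fit the labeled sample and pass through the right *pivot* on the line joining the class means. A one-dimensional search finds a good pivot without further labels.
- **Necessity.** No algorithm has this guarantee without unlabeled data, or when the density at the boundary is small but positive. The self-training loss itself is biased at a fixed threshold, and it has traps when the pivot is free (Theorem 2).

## 2 Related Work

**Self-training.** Oymak and Gulcu (2020) analyze spherical Gaussian mixtures. Frei et al. (2022) treat well-separated translates of a rotationally symmetric distribution. They come within $\epsilon$ of the Bayes error from $O(d)$ labels and $\tilde O(d/\epsilon^2)$ unlabeled examples. We drop the symmetry and the common shape. For overlapping classes our bound is a multiple of a margin error, so it does not subsume theirs.

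Chen et al. (2020) use log-concavity to show that self-training discards independent Gaussian spurious features. Wei et al. (2021) handle general models under an expansion assumption, but they assume that a non-convex objective is minimized globally. The efficient co-training algorithm of Blum and Mansour (2017) needs two weakly dependent views of each example.

**Low-density separation.** The statistical value of this assumption is well studied (Rigollet, 2007; Singh et al., 2008; Ben-David et al., 2009; Balcan and Blum, 2010). Those results do not give polynomial-time algorithms for our setting.

Transductive SVMs (Joachims, 1999) and minimum-density hyperplanes (Pavlidis et al., 2016) optimize objectives like ours by local search. Two ingredients of Pivot come from this literature. Collobert et al. (2006) use a clipped symmetric loss, and our pivot constraint is a version of the linear balance constraint of Chapelle and Zien (2005). Our contribution is to prove that a constraint of this kind makes local search succeed.

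**Unsupervised learning.** Spectral methods cluster log-concave mixtures whose means are far apart relative to their spread (Achlioptas and McSherry, 2005; Kannan et al., 2008). They do not give vanishing error for a fixed pair of classes that touch. Cao and Vempala (2023) use no labels, but assume an affine image of a product of symmetric log-concave distributions with a slab removed.

**Tools.** Lemma 4 is the inequality of Busemann (1949) in the functional form of Ball (1988). The condition that we derive from it is an approximate form of weak quasi-convexity (Hardt et al., 2018). Our SGD analysis uses the self-bounding argument of Srebro et al. (2010).

## 3 Preliminary and Background

### 3.1 Problem Setting

The label $y\in\{\pm1\}$ has probability $\pi_y$. Given $y$, the input $x\in\mathbb R^d$ has law $P_y$, with mean $\mu_y$ and covariance $\Sigma_y$. We write $\mathrm E_y$ for expectation under $P_y$. The learner receives $N_l$ independent labeled examples from each class, and independent unlabeled examples from $\pi_+P_++\pi_-P_-$.

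A classifier is an affine function $s$. Its error is $\mathrm{err}(s)=\Pr(ys(x)\le0)$, and $\sigma_y(s)$ is its standard deviation under $P_y$. We call $s$ *normalized* if $s(\mu_+)-s(\mu_-)=2$. The letters $c$ and $C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

### 3.2 Dash: Selection by a Decreasing Loss Threshold

Dash replaces the gradient of a loss $f$ by the truncated gradient $I(f\le\rho)\nabla f$, and lowers $\rho$ geometrically. We apply this rule to $s(x)=w\cdot x-u$ with the pseudo label $\hat y=\mathrm{sign}\,s(x)$. For $\tau>0$, set

$$
f=(2\tau-\hat y\,s(x))_+^2,\qquad \rho=\tau^2,\qquad g=I(f\le\rho)\,\nabla_wf. \tag{1}
$$

An example is retained exactly when its confidence $|s(x)|$ is at least $\tau$. Define

$$
K_\tau(z)=\frac{3}{8\tau^3}\min\{\tau^2,(2\tau-|z|)_+^2\},\qquad D_\tau(s)=\mathrm E\,K_\tau(s(x)).
$$

Then $\frac{3}{8\tau^3}g=K_\tau'(s(x))\,x$ is an unbiased estimate of $\nabla_wD_\tau(s)$. The function $K_\tau$ is an even probability density supported on $[-2\tau,2\tau]$, with

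$$
K_\tau\le\frac3{8\tau},\qquad |K_\tau'|\le\frac{3}{4\tau^2},\qquad (K_\tau')^2\le\frac{3K_\tau}{2\tau^3}. \tag{2}
$$

Thresholded self-training is therefore SGD on $D_\tau$, a smoothed density at the decision boundary. We call $D_\tau$ the *self-training loss*.

## 4 Pivot: An SSL Algorithm with an Anchored Boundary

Pivot has a warm-up stage and a selection stage. The warm-up computes the sample means $\hat\mu_y$ and sample covariances $\hat\Sigma_y$ of the labeled data. It then changes coordinates affinely so that

$$
\hat\mu_+=-\hat\mu_-=:\hat\mu,\qquad \hat\Sigma_++\hat\Sigma_-=I .
$$

Write $s_{w,u}(x)=w\cdot x-u$ and fix $c_0=10^{-6}$. Given a scale $r_0\in(0,1]$, let $\hat H_y(s)$ be the average of $(r_0/2-ys(x))_+$ over the labeled examples of class $y$. For $u\in[-1,1]$, define the convex set

$$
W_u=\Big\{w:\ w\cdot\hat\mu=1,\ \ \|w\|\le10,\ \ \hat H_y(s_{w,u})\le3c_0r_0^2\ \text{ for }y=\pm1\Big\}.
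$$

We call $s_{w,u}$ *admissible* if $w\in W_u$. Its boundary passes through the pivot $u\hat\mu$, which lies between the two sample means. The selection stage rotates the boundary about each pivot in a grid.

> **Algorithm 1: Pivot**
>
> **Input:** the scale $r_0$ and a batch size $n$. Set $\ell=2+\log n$ and $T=\lceil\log_2(4n)\rceil$.
>
> *Warm-up Stage.* Use the labeled data to change coordinates and define the sets $W_u$.
>
> *Selection Stage.* For $t=1,\dots,T$:
>
> 1. Set $\tau_t=2^{-t}r_0/16$ and the threshold $\rho_t=\tau_t^2$.
> 2. Draw a training batch and a validation batch, each with $n$ fresh unlabeled examples.
> 3. For each $u\in\tau_t\mathbb Z\cap[-1,1]$ with $W_u\ne\emptyset$, and each $r\in\{2^{-j}r_0:0\le j\le t\}$:
>    - Choose any $w_1\in W_u$ without looking at the new batches, for example the projection of the best candidate from earlier values of $t$.
>    - For $i=1,\dots,n$, compute $g_i$ by (1) from $s_{w_i,u}$, $\tau_t$ and the $i$-th training example. Set $w_{i+1}=\mathrm{Proj}_{W_u}\big(w_i-\frac{r}{8000\,d\,\ell^3}\,g_i\big)$.
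>    - Take as a candidate $s=s_{w_i,u}$ for a uniformly random $i\le n$. Its score is the validation average of $K_{\tau_t}(s(x))$ plus $5\ell/(\tau_tn)$.
>
> **Output:** the candidate $\hat s$ with the smallest score.

Every pseudo label comes from the current iterate, and validation uses no labels. The algorithm performs $\mathrm{poly}(n,1/r_0)$ projections. Each is a second-order cone program of size $\mathrm{poly}(d,N_l)$, which we count as a polynomial-time operation.

## 5 Convergence Result

Fix any normalized classifier $s^*$, unknown to the learner. We measure the density near its boundary at scale $t$ by

$$
\Lambda(t)=\frac1{t^2}\max_{y=\pm1}\mathrm E_y\big(t-ys^*(x)\big)_+ .
$$

For example, suppose that $s^*$ makes no errors and that the density of $ys^*$ tends to $p$ at $0^+$ in each class. Then $\Lambda(t)\to p/2$ as $t\to0$.

**Assumption 1.** $P_+$ and $P_-$ have log-concave densities on $\mathbb R^d$.

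**Assumption 2.** $\Lambda(r_0)\le c_0$, where $r_0\in(0,1]$ is the scale given to the algorithm.

Both assumptions are invariant under invertible affine maps of the input, so no condition number appears below.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N_l\ge Cd/r_0^4$. With probability at least $0.99$ over the labeled sample, the following holds for every $n$. Algorithm 1 uses $2nT$ unlabeled examples, and its output satisfies*

$$
\mathrm E\,\mathrm{err}(\hat s)\ \le\ C\inf_{0<a\le r\le r_0}\left\{\Lambda(r)+\frac{\ell\,\Lambda(a)}{r}+\frac{d\,\ell^4}{r^2a^3\,n}\right\}. \tag{3}
$$

*The expectation is over the unlabeled data and the algorithm's random choices.*

The labels only have to locate the low-density region at the coarse scale $r_0$. Unlabeled data handles all finer scales, and the algorithm needs no knowledge of $\Lambda$ there. The main special case is the Tsybakov-type condition

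$$
P_y\big(ys^*(x)\le t\big)\le b\,t^\theta\qquad\text{for all }t>0\text{ and }y=\pm1. \tag{4}
$$

**Corollary 1.** *Under Assumption 1, each statement below holds with probability at least $0.99$ over the labeled sample.*

1. ***Vanishing density.*** *Suppose $P_y(ys^*\le t)=o(t)$ as $t\to0$ for both classes. Then Assumption 2 holds for some $r_0$. With $O(d/r_0^4)$ labels, $\mathrm E\,\mathrm{err}(\hat s)\to0$ as $n\to\infty$.*
2. ***Polynomial rate.*** *Suppose (4) holds with known constants $b$ and $\theta=1+\alpha>1$. Then $\mathrm E\,\mathrm{err}(\hat s)\le\epsilon$ in time $\mathrm{poly}(d/\epsilon)$, using*
$$
O(d)\ \text{labels}\qquad\text{and}\qquad \tilde O\big(d\,\epsilon^{-1-5/\alpha-3/\alpha^2}\big)\ \text{unlabeled examples}.
$$
*The hidden constants and exponents depend only on $b$ and $\theta$.*
3. ***Overlapping classes.*** *Suppose $\nu:=\max_yP_y(ys^*\le\gamma)\le c_0\gamma^2$ for a known $\gamma\in(0,1]$. Then $O(d/\gamma^4)$ labels give $\mathrm E\,\mathrm{err}(\hat s)\le C\big(\ell\nu/\gamma^3+d\ell^4/(\gamma^5n)\big)$.*

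**Remark.** Part 2 has the form of guarantee that Xu et al. sought, now with the feedback between model and pseudo labels included. Its exponent of $1/\epsilon$ tends to $1$ as $\theta$ grows. With a constant margin, part 3 needs $\tilde O(d/\epsilon)$ unlabeled examples, which is the usual supervised rate for halfspaces. We do not claim that the exponent for finite $\theta$ is optimal, and the constants are not meant for practice.

The proofs are in Appendix A. The idea is as follows. Let $s^\circ$ be the admissible approximation of $s^*$, and let $s$ have the same pivot. Consider the family of hyperplanes $s^\circ+\lambda(s-s^\circ)=0$, for $\lambda>0$.

A class lies almost entirely on one side of $s^\circ=0$, so it meets each of these hyperplanes in a half-hyperplane. By Busemann's inequality, the *reciprocal* of its density on that half-hyperplane is convex in $\lambda$. Because the pivot is shared, increasing $\lambda$ eventually carries the hyperplane through the bulk of *each* class, where the density is large. Convexity then forces the density to fall as $\lambda$ decreases from $1$, for both classes at once. Thus the self-training gradient points toward $s^\circ$ although it uses no true labels.

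## 6 Ablation Study

We remove each ingredient in turn and prove that the guarantee fails. Parts (a) and (b) apply to all algorithms, while (c) and (d) concern the loss $D_\tau$. Let $\mathcal S$ be the set of normalized classifiers with $s(\mu_-)\le0\le s(\mu_+)$.

**Theorem 2.** *All instances below have log-concave, linearly separable classes in dimension at most two.*

- **(a) No unlabeled data.** *For each $\theta>1$ there are $b,c_\theta>0$ with the following property. Every learner that uses only the labeled sample has error at least $c_\theta/N_l$, with probability at least $1/4$, on some instance satisfying (4).*
- **(b) Small but positive density.** *Let $h\in(0,1/2]$ and $N_l\ge1/h^2$. Every learner, even with unlimited unlabeled data, has error at least $1/(32N_l)$, with probability at least $1/4$, on some instance with $P_y(ys^*\le t)\le C(ht+t^2)$ for all $t>0$.*
- **(c) Fixed threshold.** *There is an instance satisfying (4) with $\theta=2$ on which, for every sufficiently small $\tau$, each minimizer of $D_\tau$ over $\mathcal S$ has error at least $c\tau^3$.*
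- **(d) No pivot.** *For each $h\in(0,1/4]$ there is an instance satisfying (4) with $\theta=2$ and $b=C$, and an $s_0\in\mathcal S$ of error at most $h^2$, with the following property. Let $\tau\le ch$. On every continuous path in $\mathcal S$ that starts at $s_0$ and keeps $D_\tau\le D_\tau(s_0)$, the error stays at least $h^2/100$.*

The instances in (b) satisfy (4) with $\theta=1$. For small $h$ they also satisfy Assumption 2. So the requirement $\theta>1$ in Corollary 1 is sharp. Part (d) shows that a very accurate starting point does not replace the pivot. The proofs are in Appendix B.

## 7 Conclusion

For two log-concave classes separated by a hyperplane of vanishing density, thresholded self-training about a pivot turns a fixed labeled sample into arbitrarily small error. It runs in polynomial time when the density vanishes polynomially. After the warm-up, a search over one scalar is enough to overcome the non-convexity. More than two classes, nonlinear boundaries and the optimal unlabeled sample size remain open.

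## References

- D. Achlioptas and F. McSherry. On spectral learning of mixtures of distributions. *COLT*, 2005.
- R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.
- M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *J. ACM*, 2010.
- K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, 1988.
- S. Ben-David, T. Lu, D. Pál and M. Sotáková. Learning low density separators. *AISTATS*, 2009.
- A. Blum and Y. Mansour. Efficient co-training of linear separators under weak dependence. *COLT*, 2017.
- H. Busemann. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Natl. Acad. Sci.*, 1949.
- X. Cao and S. Vempala. Contrastive moments: unsupervised halfspace learning in polynomial time. *NeurIPS*, 2023.
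- O. Chapelle and A. Zien. Semi-supervised classification by low density separation. *AISTATS*, 2005.
- Y. Chen, C. Wei, A. Kumar and T. Ma. Self-training avoids using spurious features under domain shift. *NeurIPS*, 2020.
- R. Collobert, F. Sinz, J. Weston and L. Bottou. Large scale transductive SVMs. *JMLR*, 2006.
- S. Frei, D. Zou, Z. Chen and Q. Gu. Self-training converts weak learners to strong learners in mixture models. *AISTATS*, 2022.
- M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
- T. Joachims. Transductive inference for text classification using support vector machines. *ICML*, 1999.
- R. Kannan, H. Salmasian and S. Vempala. The spectral method for general mixture models. *SIAM J. Comput.*, 2008.
- D.-H. Lee. Pseudo-label: the simple and efficient semi-supervised learning method for deep neural networks. *ICML Workshop*, 2013.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
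- S. Oymak and T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006, 2020.
- N. Pavlidis, D. Hofmeyr and S. Tasoulis. Minimum density hyperplanes. *JMLR*, 2016.
- P. Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *JMLR*, 2007.
- A. Singh, R. Nowak and X. Zhu. Unlabeled data: now it helps, now it doesn't. *NeurIPS*, 2008.
- K. Sohn et al. FixMatch: simplifying semi-supervised learning with consistency and confidence. *NeurIPS*, 2020.
- N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.
- C. Wei, K. Shen, Y. Chen and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*, 2021.
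- Y. Xu, L. Shang, J. Ye, Q. Qian, Y.-F. Li, B. Sun, H. Li and R. Jin. Dash: semi-supervised learning with dynamic thresholding. *ICML*, 2021.

## A Proof of Theorem 1

We first analyze the warm-up, then the geometry of the loss, and finally the iterations. We use the following standard facts. For (F1)–(F3), see Lovász and Vempala (2007, Section 5). For (F4), see Adamczak et al. (2010) and Srivastava and Vershynin (2013).

- **(F1)** Marginals of log-concave functions, and their restrictions to convex sets, are log-concave. So is the distribution function of a real log-concave variable.
- **(F2)** A real log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$. It lies on each side of its mean with probability at least $1/e$.
- **(F3)** A log-concave vector $X$ with $\mathrm E\|X\|^2\le R^2$ satisfies $\Pr(\|X\|>tR)\le e^{1-t}$.
- **(F4)** For each $\varepsilon>0$ there is $C_\varepsilon$ such that $N\ge C_\varepsilon d$ independent copies of an isotropic log-concave vector satisfy $\mathrm E\|\frac1N\sum_iX_iX_i^\top-I\|\le\varepsilon$.

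**Lemma 1.** *Let $Z$ have a log-concave density $p$ and standard deviation at most $15$. Suppose that $0<z_1-z_0\le1$ and $\Pr(Z\le z_1)\le\beta(z_1-z_0)$, where $\beta\le1/100$. Then $p\le\beta$ on $(-\infty,z_0]$.*

*Proof.* Some $z\in(z_0,z_1]$ has $p(z)\le\beta$. If $p>\beta$ at a point to the left of $z$, then log-concavity gives $p\le\beta$ on $[z,\infty)$. In that case
$$\Pr(|Z-\mathrm EZ|\le30)\le\Pr(Z\le z_1)+60\beta<3/4,$$
which contradicts Chebyshev's inequality. ∎

### A.1 Properties of the Warm-up Stage

Let $H_y(s)=\mathrm E_y(r_0/2-ys)_+$. With probability at least $0.99$, the following hold for both classes.

- **(W1)** $|s(\hat\mu_y)-s(\mu_y)|\le\sigma_y(s)/30$ for every affine $s$.
- **(W2)** $\frac12\Sigma_y\preceq\hat\Sigma_y\preceq2\Sigma_y$.
- **(W3)** $|\hat H_y(s)-H_y(s)|\le c_0r_0^2$ for every affine $s$ with $\sigma_y(s)\le15$ and $|s(\mu_y)|\le3$.

To see this, put $P_y$ in isotropic position. Then $\mathrm E\|\hat\mu_y\|^2=d/N_l$, and (F4) controls the second moment matrix. Symmetrization and contraction bound the expected supremum in (W3) by $4(15\sqrt d+3)/\sqrt{N_l}$. Markov's inequality gives all three statements when $N_l\ge Cd/r_0^4$.

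From now on, fix a labeled sample satisfying (W1)–(W3), and work in the algorithm's coordinates. By (W2), $\Sigma_y\preceq2I$. Throughout, $\tau\le r_0/32$. Write $D_{\tau,y}(s)=\mathrm E_yK_\tau(s)$, so that $D_\tau=\sum_y\pi_yD_{\tau,y}$.

**Lemma 2.** *Every admissible $s$ satisfies the following for both classes.*

1. *$\sigma_y(s)\le15$ and $P_y(ys\le r_0/4)\le16c_0r_0$.*
2. *The density of $ys$ under $P_y$ is at most $1/3000$ on $[-2\tau,2\tau]$.*
3. *$P_y(ys\le0)\le D_{\tau,y}(s)$. In particular, $\mathrm{err}(s)\le D_\tau(s)$.*

*Proof.* We have $\sigma_y(s)\le\sqrt2\|w\|\le15$. Since $s(\hat\mu_y)=y-u$, (W1) gives $|s(\mu_y)|\le2.5$. By (W3), $H_y(s)\le4c_0r_0^2$, and Markov's inequality gives part 1.

For part 2, apply Lemma 1 with $z_0=r_0/8$, $z_1=r_0/4$ and $\beta=128c_0<1/3000$.

For part 3, let $\Phi$ and $p$ be the distribution function and density of $ys$, and let $m\le2.5$ be its mean. We may assume $\Phi(0)>0$. For $z\in[0,2\tau]$ we have $\Phi(z)\le16c_0<e^{-10}$, whereas $\Phi(m)\ge1/e$. Concavity of $\log\Phi$ gives, for almost every such $z$,
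$$
\frac{p(z)}{\Phi(z)}\ge\frac{\log\Phi(m)-\log\Phi(z)}{m-z}\ge\frac9{2.5}>2 .
$$
So $p\ge2\Phi(0)$ almost everywhere on $[0,2\tau]$, where $K_\tau$ has mass $1/2$. ∎

**Lemma 3.** *There is an admissible $s^\circ=s_{w^\circ,u^\circ}$ with $u^\circ\in\tau\mathbb Z\cap[-1,1]$ such that, for both classes,*
$$
\mathrm E_y(z-ys^\circ)_+\le\tfrac{10}9\,t^2\Lambda(t)\qquad\text{whenever }z\ge0\text{ and }t\ge1.1(z+\tau). \tag{5}
$$

*Proof.* Let $m_y=\mathrm E_y[ys^*]$, so that $m_++m_-=2$. Assumption 2 gives $P_y(ys^*\le0)\le c_0$. By (F2), $m_y>0$ and
$$m_y/\sigma_y(s^*)\ge P_y(0<ys^*\le m_y)\ge1/e-c_0>1/3.$$
Hence $\sigma_+(s^*)+\sigma_-(s^*)\le6$.

By (W1), $ys^*(\hat\mu_y)>0$ and $s^*(\hat\mu_+)-s^*(\hat\mu_-)\in[1.8,2.2]$. So for some $\kappa\in[\frac{10}{11},\frac{10}9]$ we can write $\kappa s^*=s_{w^\circ,\tilde u}$, with $w^\circ\cdot\hat\mu=1$ and $|\tilde u|<1$. Round $\tilde u$ toward zero to a multiple $u^\circ$ of $\tau$. Then $ys^\circ\ge\kappa ys^*-\tau$, and therefore
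$$(z-ys^\circ)_+\le\kappa\big((z+\tau)/\kappa-ys^*\big)_+ .$$
This proves (5).

It remains to check admissibility. By (W2), $\|w^\circ\|^2\le2(6\kappa)^2<100$. Taking $z=r_0/2$ and $t=r_0$ in (5) gives $H_y(s^\circ)\le\frac{10}9c_0r_0^2$. As in Lemma 2, $\sigma_y(s^\circ)\le15$ and $|s^\circ(\mu_y)|\le2.5$. So (W3) applies and gives $\hat H_y(s^\circ)\le3c_0r_0^2$. ∎

### A.2 Geometry of the Self-Training Loss

The next inequality is often stated for functions that are positive at the origin. Ours are not, so we include the classical proof.

**Lemma 4 (Busemann, Ball).** *Let $p$ be a log-concave function on $\mathbb R^2$ with finite positive integral, and let $\varphi(\lambda)=\int_0^\infty p(\lambda z,z)\,dz$. Then $1/\varphi:\mathbb R\to(0,\infty]$ is convex.*

*Proof.* Such a function $p$ decays exponentially, so $\varphi$ is finite. Let $\lambda=\beta_0\lambda_0+\beta_1\lambda_1$, where the $\beta_i$ are positive and sum to one. We may assume $\varphi_i:=\varphi(\lambda_i)>0$ for both $i$.

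Put $p_i(z)=p(\lambda_iz,z)$ for $z>0$. Let $z_i:(0,1)\to(0,\infty)$ be the quantile function of the density $p_i/\varphi_i$. It is continuously differentiable, with $z_i'=\varphi_i/p_i(z_i)$. Define an increasing function $z$ and weights $\omega_i$ by
$$
\frac1z=\frac{\beta_0}{z_0}+\frac{\beta_1}{z_1},\qquad \omega_i=\frac{\beta_iz}{z_i}.
$$
Then $\omega_0+\omega_1=1$, and
$$
(\lambda z,z)=\sum_i\omega_i\,(\lambda_iz_i,z_i),\qquad z'=\sum_i\omega_i\cdot\frac{\omega_iz_i'}{\beta_i}.
$$
Apply log-concavity to the first identity and the weighted AM–GM inequality to the second. Then apply the weighted GM–HM inequality:
$$
p(\lambda z,z)\,z'\ \ge\ \prod_i\Big(\frac{\omega_i\varphi_i}{\beta_i}\Big)^{\omega_i}\ \ge\ \Big(\frac{\beta_0}{\varphi_0}+\frac{\beta_1}{\varphi_1}\Big)^{-1}.
$$
Integrating over $(0,1)$ gives $\varphi(\lambda)\ge(\beta_0/\varphi_0+\beta_1/\varphi_1)^{-1}$. ∎

**Lemma 5 (Pivot inequality).** *Let $w\in W_{u^\circ}$, $s=s_{w,u^\circ}$ and $\delta_y=\sigma_y(s-s^\circ)$. For both classes,*
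$$
\langle\nabla_wD_{\tau,y}(s),\,w-w^\circ\rangle\ \ge\ \frac{\delta_y}{150}\,D_{\tau,y}(s)-56\,\Lambda(8\tau).
$$

*Proof.* The claim is trivial if $w=w^\circ$. Otherwise $w-w^\circ$ and $w^\circ$ are linearly independent, because the first is orthogonal to $\hat\mu$ and the second is not. Fix $y$, and put
$$s_\lambda=s^\circ+\lambda(s-s^\circ),\qquad A=\{x:ys^\circ(x)>2\tau\}.$$

*Step 1: densities on $A$ are integrals along rays.* Let $p$ be the joint density of $\big(ys^\circ,\,y(s^\circ-s)\big)$ under $P_y$, multiplied by the indicator that the first coordinate exceeds $2\tau$. It is log-concave. The restriction of $P_y$ to $A$ gives $ys_\lambda$ the sub-probability density
$$
\varphi_v(\lambda)=\int_{\mathbb R}p(v+\lambda z,z)\,dz
$$
at the point $v$. This density is log-concave in $v$.

If $|v|\le2\tau$ and $\lambda>0$, the integrand vanishes for $z\le0$. Lemma 4, applied to a translate of $p$, then shows that $1/\varphi_v$ is convex on $(0,\infty)$. By Lemma 2, $\varphi_v(1)\le1/3000$.

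*Step 2: further rotation reaches the bulk.* Since $\sigma_y(s_1)\le15$ and $\delta_y>0$, there is $\bar\lambda>1$ with $\sigma_y(s_{\bar\lambda})=60$. The triangle inequality gives $\bar\lambda\delta_y\le75$.

Let $V=ys_{\bar\lambda}$. Because $s$ and $s^\circ$ share the pivot, $s_{\bar\lambda}(\hat\mu_y)=y-u^\circ$. By (W1), $|\mathrm E_yV|\le2+2=4$.

Fix $|v|\le2\tau$, so that $|v-\mathrm E_yV|\le6$. We use three estimates.

- By (F2), $V$ lies on each side of $v$ with probability at least $1/e-0.1$.
- By Chebyshev's inequality, $P_y(|V-v|>300)\le0.042$.
- By Lemma 2 applied to $s^\circ$, $P_y(A^c)\le0.001$.

Thus the density of $V$ on $A$ gives mass at least $0.2$ to each of $[v-300,v]$ and $[v,v+300]$. It is therefore at least $1/1500$ at some point on each side of $v$. By log-concavity,
$$\varphi_v(\bar\lambda)\ge1/1500\ge2\varphi_v(1).$$

*Step 3: rotating back lowers the density.* Let $0<\lambda<1$. If $\varphi_v(\lambda)>0$, convexity of $1/\varphi_v$ gives $\varphi_v(1)>0$ and
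$$
\frac{1/\varphi_v(\lambda)-1/\varphi_v(1)}{1-\lambda}\ \ge\ \frac{1/\varphi_v(1)-1/\varphi_v(\bar\lambda)}{\bar\lambda-1}\ \ge\ \frac1{2\bar\lambda\,\varphi_v(1)} .
$$
Hence $\varphi_v(1)-\varphi_v(\lambda)\ge\frac{1-\lambda}{2\bar\lambda}\varphi_v(\lambda)$. This also holds when $\varphi_v(\lambda)=0$.

Let $G(\lambda)=\mathrm E_y[K_\tau(s_\lambda)1_A]=\int K_\tau(v)\varphi_v(\lambda)\,dv$. It is differentiable, since $K_\tau$ is Lipschitz and $s_\lambda(x)$ has a density. Integrate the last inequality against $K_\tau$, divide by $1-\lambda$, and let $\lambda\uparrow1$:
$$
\mathrm E_y\big[K_\tau'(s)(s-s^\circ)1_A\big]=G'(1)\ \ge\ \frac{G(1)}{2\bar\lambda}\ \ge\ \frac{\delta_y}{150}\,G(1). \tag{6}
$$

*Step 4: the rest of the class.* By (5), $\mathrm E_y(6\tau-ys^\circ)_+\le72\tau^2\Lambda(8\tau)$. On $A^c\cap\{|s|\le2\tau\}$ we have $|s-s^\circ|\le6\tau-ys^\circ$. So (2) gives
$$
\big|\mathrm E_y[K_\tau'(s)(s-s^\circ)1_{A^c}]\big|\le54\,\Lambda(8\tau).
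$$
Markov's inequality gives $P_y(A^c)\le18\tau\Lambda(8\tau)$, and so $G(1)\ge D_{\tau,y}(s)-7\Lambda(8\tau)$.

The inner product in the lemma equals $\mathrm E_y[K_\tau'(s)(s-s^\circ)]$. Combining the last two bounds with (6) and $\delta_y\le30$ proves the claim. ∎

**Lemma 6 (Gradient domination).** *Let $16\tau\le r\le1$, $w\in W_{u^\circ}$ and $s=s_{w,u^\circ}$. Then*
$$
D_\tau(s)\le40\Lambda(r)+\frac8{nr}+\frac{600\,\ell}r\Big(\langle\nabla_wD_\tau(s),w-w^\circ\rangle+56\Lambda(8\tau)\Big).
$$

*Proof.* It suffices to prove the inequality for each $D_{\tau,y}$ and average with the weights $\pi_y$. By Lemma 5, the expression in parentheses is then at least $\delta_yD_{\tau,y}(s)/150\ge0$. This settles the case $\delta_y\ge r/(4\ell)$.

Suppose $\delta_y<r/(4\ell)$. The function $s-s^\circ$ vanishes at $\hat\mu_y$, so its mean under $P_y$ is at most $\delta_y/30$ in absolute value. By (F3),
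$$P_y(|s-s^\circ|>r/4)\le e^{2-\ell}=1/n.$$
Taking $z=3r/4$ and $t=r$ in (5) gives $P_y(ys^\circ\le r/2)\le5r\Lambda(r)$. Therefore
$$
P_y(ys\le r/4)\le\beta\,\frac r8,\qquad\text{where }\beta=40\Lambda(r)+\frac8{nr}.
$$
If $\beta\le1/100$, Lemma 1 bounds the density of $ys$ by $\beta$ on $(-\infty,r/8]$, which contains $[-2\tau,2\tau]$. If $\beta>1/100$, Lemma 2 gives the same bound on $[-2\tau,2\tau]$. In both cases $D_{\tau,y}(s)\le\beta$. ∎

### A.3 Analysis of the Selection Stage

**Lemma 7.** *Consider the run with $\tau=\tau_t$, offset $u^\circ$ and parameter $r\ge16\tau$. Its candidate $s$ satisfies*
$$
\mathrm E\,D_\tau(s)\le C\Big(\Lambda(r)+\frac{\ell\,\Lambda(8\tau)}r+\frac{d\,\ell^4}{r^2\tau^3n}\Big).
$$

*Proof.* The run is projected SGD on $D_\tau$, with stochastic gradient $\hat g=K_\tau'(s(x))\,x$ and step size $\eta=r\tau^3/(3000\,d\,\ell^3)$. Let $\Pi$ be the orthogonal projection onto $\hat\mu^\perp$. Since $W_{u^\circ}$ lies in the hyperplane $w\cdot\hat\mu=1$, replacing $\hat g$ by $\Pi\hat g$ does not change the iterates.

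Under $P_y$ we have $\|\Pi x\|\le R:=\|x-\hat\mu_y\|$. By (W1) and $\Sigma_y\preceq2I$, $\mathrm E_yR^2\le3d$. Integrating the tail bound (F3) gives
$$
\mathrm E_y\big[R^2\,1\{R^2>3d\ell^2\}\big]\le3d\,e^{1-\ell}(\ell^2+2\ell+2)\le3d\ell^2/n .
$$
Split the expectation according to whether $R^2\le3d\ell^2$, and use (2). At any iterate $s$,
$$
\mathrm E\|\Pi\hat g\|^2\le\frac{5d\ell^2}{\tau^3}\Big(D_\tau(s)+\frac1{\tau n}\Big).
$$

Projection onto a convex set containing $w^\circ$ does not increase the distance to $w^\circ$. Hence
$$
\|w_{i+1}-w^\circ\|^2\le\|w_i-w^\circ\|^2-2\eta\langle\hat g_i,w_i-w^\circ\rangle+\eta^2\|\Pi\hat g_i\|^2 .
$$
Write $s_i=s_{w_i,u^\circ}$ and $\bar D=\frac1n\sum_i\mathrm E\,D_\tau(s_i)$, which is the expected loss of the candidate. Take expectations, sum over $i$, and use $\|w_1-w^\circ\|\le20$:
$$
\frac1n\sum_{i=1}^n\mathrm E\langle\nabla_wD_\tau(s_i),w_i-w^\circ\rangle\le\frac{200}{\eta n}+\frac{5\eta\,d\ell^2}{2\tau^3}\Big(\bar D+\frac1{\tau n}\Big).
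$$
Now average Lemma 6 over the iterates. With our choice of $\eta$,
$$
\bar D\le40\Lambda(r)+\frac8{nr}+\frac{600\ell}r\Big(56\Lambda(8\tau)+\frac{200}{\eta n}\Big)+\frac12\Big(\bar D+\frac1{\tau n}\Big).
$$
Rearranging proves the lemma. ∎

*Proof of Theorem 1.* Fix $0<a\le r\le r_0$. We may assume $a\ge1/n$, since otherwise the last term of (3) exceeds one.

Choose $t\ge1$ with $8\tau_t\in(a/8,a/4]$. Then $2^t<4n$, so $t\le T$. Choose $r'=2^{-j}r_0\in(r/2,r]$. Then $16\tau_t<r'$, so the algorithm runs with parameters $(\tau_t,u^\circ,r')$. Call the resulting candidate $s'$.

The function $z\mapsto z^2\Lambda(z)$ is nondecreasing. Hence $\Lambda(r')\le4\Lambda(r)$ and $\Lambda(8\tau_t)\le64\Lambda(a)$. By Lemma 7, $\mathrm E\,D_{\tau_t}(s')$ is at most $C$ times the expression in braces in (3).

It remains to analyze validation. Since $r_0\ge1/n$, there are at most $Cn^3$ candidates. Each is independent of its validation batch, and $0\le K_\tau\le1/\tau$. Let $\hat D$ be the validation average of a candidate and $D$ its loss. By the multiplicative Chernoff bounds, with probability at least $1-2e^{-5\ell}$,
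$$
\frac D2-\frac{5\ell}{\tau n}\ \le\ \hat D\ \le\ 2D+\frac{10\ell}{\tau n}.
$$
So these bounds hold for all candidates with probability at least $1-C/n^2$. On that event, part 3 of Lemma 2 gives
$$
\mathrm{err}(\hat s)\le2\,\mathrm{score}(\hat s)\le2\,\mathrm{score}(s')\le4D_{\tau_t}(s')+\frac{30\ell}{\tau_tn}.
$$
Take expectations. The last term and the failure probability are both absorbed by the third term of (3). ∎

### A.4 Proof of Corollary 1

We use the identity $t^2\Lambda(t)=\max_y\int_{-\infty}^tP_y(ys^*\le z)\,dz$.

*Part 1.* The hypothesis gives $\Lambda(t)\to0$. In (3), first choose $r$ small and then let $n\to\infty$ with $a=a(n)$. This needs some care, because the factor $\ell=2+\log n$ grows while $\Lambda(a)$ might tend to zero very slowly. We therefore replace that factor by a constant.

Fix $r$ in the algorithm's grid and an integer $n_0$, and let $\ell_0=2+\log n_0$. Lemma 6 holds with $(n_0,\ell_0)$ in place of $(n,\ell)$, since its proof does not involve the batch size. For $n\ge n_0$ we have $\ell_0\le\ell$. So the proof of Lemma 7, with the same step size, gives
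$$
\mathrm E\,D_\tau(s)\le C\Big(\Lambda(r)+\frac1{n_0r}+\frac{\ell_0\Lambda(8\tau)}r+\frac{d\,\ell^4}{r^2\tau^3n}\Big)
$$
for every fixed grid value $\tau\le r/16$ and all large $n$. The validation argument is unchanged. Now let $n\to\infty$, then $\tau\to0$, then $n_0\to\infty$, and finally $r\to0$.

*Part 2.* Here $\Lambda(t)\le bt^\alpha$, so $r_0=\min\{1,(c_0/b)^{1/\alpha}\}$ satisfies Assumption 2. For small $\epsilon$, take
$$r=(\epsilon/b)^{1/\alpha},\qquad a=\big(\epsilon r/(b\ell)\big)^{1/\alpha}.$$
The first two terms in (3) are at most $\epsilon$. The third is at most $\epsilon$ for some $n=\tilde O(d\,\epsilon^{-1-5/\alpha-3/\alpha^2})$. Rescale $\epsilon$ by a constant.

*Part 3.* Let $\Phi$ be the distribution function of $ys^*$ under $P_y$, and let $m_y$ be its mean. Since $\Phi(\gamma)\le\nu<e^{-3}$ and $\Phi(m_y)\ge1/e$, both means exceed $\gamma$. They sum to $2$, so both are below $2$. Concavity of $\log\Phi$ then gives $\Phi(z)\le\nu e^{z-\gamma}$ for $z\le\gamma$. Hence $\Lambda(\gamma)\le\nu/\gamma^2\le c_0$. Take $a=r=r_0=\gamma$ in (3). ∎

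## B Proof of Theorem 2

Parts (a) and (b) use the two-point method. Suppose that the learner's data under two instances has total variation distance at most $1/2$. Suppose also that the two errors of every classifier sum to at least $p$. Then on one of the instances the learner has error at least $p/2$ with probability at least $1/4$.

**(a)** Choose $h\le1/8$ by $(2h)^\theta=4^{-\theta}/N_l$. Take equal class probabilities, and let
$$p_+(x)=\theta x^{\theta-1}\ \text{ on }[0,1],\qquad p_-(x)=p_+(h-x).$$
The first instance uses $p_+$, and $p_-$ conditioned on $x\le-h$. The second uses $p_-$, and $p_+$ conditioned on $x\ge2h$.

With boundaries at $0$ and $h$ respectively, both instances satisfy (4) with $b=2^{\theta+1}$. The two labeled samples are within total variation distance $2N_l(2h)^\theta\le1/2$. The two errors of any classifier sum to at least
$$\tfrac12\int_0^h\min(p_+,p_-)=(h/2)^\theta=16^{-\theta}/N_l .$$

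**(b)** Let $x$ be uniform on $\Omega=\{|x_1|\le1,\ -h\le x_2\le|x_1|\}$, which has area $1+2h$. For $\lambda\in[0,1/2]$, label $x$ by the sign of $x_1-\lambda x_2$. The two classes are uniform on the convex polygons
$$
\{x_2\ge-h,\ \max(x_2,\lambda x_2)\le x_1\le1\}\quad\text{and}\quad\{x_2\ge-h,\ -1\le x_1\le\min(-x_2,\lambda x_2)\}.
$$
Each class has probability at least $1/4$. The part of $\Omega$ with $|x_1-\lambda x_2|\le t$ has area at most $2ht+4t^2$. Normalization multiplies $x_1-\lambda x_2$ by at least $2/3$, so the stated bound on $P_y(ys^*\le t)$ holds.

The unlabeled distribution does not depend on $\lambda$. The labelings for $0$ and $\lambda$ differ on a set of probability $p=\lambda h^2/(2+4h)$. Since $N_l\ge1/h^2$, we can choose $\lambda\le1/2$ with $p=1/(16N_l)$. Each class-conditional law changes by at most $4p$ in total variation, so the labeled samples are within $8N_lp=1/2$. The two errors of any classifier sum to at least $p$.

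**(c)** Take equal class probabilities, with densities $2x$ on $[0,1]$ and $3x^2$ on $[-1,0]$. The members of $\mathcal S$ are $s=\kappa(x-v)$, where $\kappa=24/17$ and $v\in[-3/4,2/3]$. Let $\tau'=\tau/\kappa$ be small.

If $v\ge-\tau'$, then on $[v+\frac54\tau',\,v+\frac32\tau']$ the positive class has density at least $\tau'/2$, and $K_\tau(s)\ge c/\tau$. So $D_\tau(s)\ge c\tau$. At $v=-2\tau'$ only the negative class contributes, and $D_\tau(s)\le C\tau^2$. For small $\tau$, every minimizer therefore has $v<-\tau'$, and its error is at least $\tau'^3/2$.

**(d)** Put $L=1+3h/2$ and take equal class probabilities.

- The positive class is uniform on the triangle with vertices $(-h,0)$, $(L-h,L)$, $(L-h,2L)$.
- The negative class is uniform on the triangle with vertices $(0,0)$, $(1,-7)$, $(1,-8)$.

The means are $(2/3,L)$ and $(2/3,-5)$. So the normalized classifiers are
$$s=\kappa(x_2+ax_1-v),\qquad \kappa=2/(L+5).$$
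The classifier $s^*=\kappa x_2$ satisfies (4) with $\theta=2$ and an absolute constant $b$.

For $a\in\{3,6\}$, the variable $x_2+ax_1$ has a triangular density in each class, with an absolute Lipschitz constant. For $a-7\le v\le(1+a)L-ah$, the two densities at $v$ sum to
$$
q_a(v)=\frac{2(v+ah)_+}{(1+a)(2+a)L^2}+\frac{2(-v)_+}{(7-a)(8-a)} ,
$$
and $D_\tau(s)=q_a(v)/(2\kappa)+O(\tau)$.

Let $s_0$ have $a=6$ and $v=0$. It lies in $\mathcal S$, its error is at most $h^2$, and $q_6(0)=3h/(14L^2)$. Every member of $\mathcal S$ with $a=3$ has $v\in[-3,3L-3h]$, and hence $q_3(v)\ge3h/(10L^2)$. So for $\tau\le ch$, a continuous path from $s_0$ that keeps $D_\tau\le D_\tau(s_0)$ never reaches $a=3$.

Finally, let $a\ge3$. On the corner $\{x_1\le-4h/5\}$ of the positive class, $x_2+ax_1\le-2h$. On the corner $\{x_1\le h/5\}$ of the negative class, $x_2+ax_1\ge-8h/5$. Whatever the value of $v$, one of these two corners is entirely misclassified. The error is therefore at least $h^2/(50L^2)\ge h^2/100$. ∎
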